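# On a functional depth that recovers likelihood ratios under a finite entropy condition: a FPCA approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, a depth that is scale invariant and decreases along rays from the center cannot yield a Bayes optimal maximum depth classifier for all pairs of centered Gaussian laws. We show that this obstruction disappears for a large class of functional data. From the Karhunen-Loève decomposition of one process we build an explicit depth $D_J$, defined when the covariance has rank at least $J^2$. It satisfies the first five axioms of functional depth, and it is continuous in the distribution for the quadratic Wasserstein distance. If $P$ and $Q$ have finite relative entropy with respect to one unknown Gaussian measure of infinite rank, then $D_J(\cdot,Q)/D_J(\cdot,P)\to dQ/dP$ in $P$-probability as $J\to\infty$. For such classes, the maximum depth classifier with $J$ chosen by validation is strongly Bayes consistent. The classes may be skewed or multimodal, and their covariances need not commute. For two Gaussian classes of infinite rank, equivalent or not, a quadratic version of the rule is consistent whenever $J\to\infty$ and $J=o(\sqrt n)$. It attains the minimax rate on a smoothness class with polynomially decaying eigenvalues.

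*Key words and phrases.* Depth function; FPCA; maximum depth classifier; likelihood ratio; Bayes consistency.

## Introduction

A depth function orders the points of a space from the center of a distribution outwards. For functional data, the properties expected of such an ordering were formalized by Nieto-Reyes and Battey [25] and by Gijbels and Nagy [16]. A main application is the maximum depth classifier, which assigns a new observation to the class in which it is deepest.

Armaut, Diel and Laloë [1] proposed a Principal Component functional Depth (PCD). It multiplies a multivariate depth of the leading principal component scores by a penalty on the distance to the principal subspace. A version without the penalty appears in [24]. The authors of [1] examine the axioms, prove consistency for a fixed number of components, and report good classification results when this number is cross-validated. Their experiments raise a question that their theory leaves open: can a depth of this kind, computed from each class separately, classify as well as the Bayes rule?

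In $\mathbb R^d$ the answer is negative outside special models. Ghosh and Chaudhuri [15] prove optimality for unimodal elliptical classes that differ in location, but the axioms rule it out as soon as the classes differ in scale (Proposition 1.2). Known remedies change the decision rule [22, 27], or localize the depth and give up monotonicity [14].

For functional data, there are universally consistent classifiers that do not use a depth [3, 17]. Densities of scores are studied in [11], and Gaussian classes with a common covariance in [2, 12]. The optimality results of [10, 29] allow different covariances but assume common eigenfunctions. When each class has its own eigenfunctions, the scores of the two classes live in different subspaces, and it is not clear that they can be compared.

In the present paper we give a positive answer in infinite dimension. We construct a principal component depth that is distance invariant, maximal at the center, decreasing along rays, vanishing at infinity and continuous. Its ratios converge to the likelihood ratio for all laws of finite entropy relative to a common Gaussian measure of infinite rank (Theorem 2.3). That measure is not used in the construction. The result covers Brownian motion with any adapted drift of finite energy, as well as multimodal mixtures. It requires no eigengap, no rate of eigenvalue decay and no independence of the scores. To our knowledge, no depth with these properties was known to be Bayes consistent on a nonparametric class of this kind. The sixth axiom, weak continuity in the distribution, is obtained only in a Wasserstein form, which includes uniform consistency of the sample depth.

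Several ingredients are classical. Quadratic scores in which the small eigenvalues are replaced by a constant go back to [19, 23]. The level $\tau_J$, the determinant $\Gamma_J$ and their variational characterization were used for matrices by Nikolov [26]. Our kernel estimate is a variance-corrected one [18]. The proof rests on an exact inequality (Lemma A.1). When the two classes have the same level, it is the Gaussian case of the optimality condition of rate-distortion theory [8, 20]. We prove it across different levels, which lets each class choose its own scale.

The paper is organized as follows. Section 1 recalls the axioms and describes the laws under study. Section 2 defines the depth and states the main theorem. Section 3 treats classification, and Section 4 concludes. The longer proofs are in Appendices A and B.

## 1. Preliminary: functional depths and Gaussian measures

Let $H$ be a real separable Hilbert space of infinite dimension, such as $\mathbb L^2[0,1]$ or a Sobolev space. Let $\mathcal P_2$ be the set of laws on $H$ with a finite second moment. For $P\in\mathcal P_2$, we write $m$ for the mean and $K$ for the covariance operator. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\dots$, with orthonormal eigenfunctions $e_j$. The *rank* of $P$ is that of $K$, and we set $\gamma_P:=N(m,K)$.

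**Definition 1.1** ([16, 25]). The axioms of a functional depth $D$ are the following.

- **P-1.** If $\|\phi(x)-\phi(y)\|=a\|x-y\|$ for all $x,y$ and some $a>0$, then $D(\phi(x),P_{\phi(X)})=D(x,P_X)$.
- **P-2C.** If $P$ is centrally symmetric, $D(\cdot,P)$ is maximal exactly at the center.
- **P-3.** $D(\cdot,P)$ is not constant, and it is nonincreasing along rays from a deepest point.
- **P-4.** $D(x,P)\to\inf D(\cdot,P)$ as $\|x\|\to\infty$.
- **P-5.** $D(\cdot,P)$ is upper semi-continuous.
- **P-6.** $D(x,\cdot)$ is continuous for weak convergence.

The first three axioms have a familiar consequence.

**Proposition 1.2.** *Let $D$ satisfy P-1, P-2C and P-3 on a Hilbert space of any dimension. Let $P=N(0,K)$ and $Q=N(0,4K)$, with $K\neq0$. Then $D(x,Q)\ge D(x,P)$ for all $x$.*

*Proof.* We have $D(x,Q)=D(x/2,P)\ge D(x,P)$. □

The maximum depth rule thus never strictly prefers $P$, although the Bayes rule does. In finite dimension these two laws are equivalent. When $K$ has infinite rank they are mutually singular, which leaves room for a positive result on non-singular pairs.

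We write $\mathrm{KL}(P\|Q)$ for the relative entropy, and $dQ/dP$ for the density of the absolutely continuous part of $Q$. We use three standard facts.

- **(F1)** (Feldman-Hájek, see [5].) Two Gaussian measures $N(m,K)$ and $N(m',K')$ are equivalent or mutually singular. They are equivalent if and only if their relative entropy is finite. In that case $\ker K=\ker K'$ and $K'=K^{1/2}(I+S)K^{1/2}$ with $S$ Hilbert-Schmidt.
- **(F2)** Relative entropy is the increasing limit of the relative entropies along a generating filtration. Moreover, $\int u\,dP\le \mathrm{KL}(P\|Q)+\log\int e^u\,dQ$ for $u$ nonnegative or $P$-integrable.
- **(F3)** (Carbery-Wright [6].) If $T$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb P(|T|\le t)\le C(t/\mathbb E|T|)^{1/2}$. The constant is universal, so the bound extends to continuous polynomials on $H$.

**Definition 1.3.** We denote by $\mathcal G$ the set of laws $P\in\mathcal P_2$ of infinite rank such that $P\ll\gamma_P$.

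**Lemma 1.4.** *If $\mathrm{KL}(P\|\gamma)<\infty$ for a Gaussian measure $\gamma$ of infinite rank, then $P\in\mathcal G$ and $\gamma_P$ is equivalent to $\gamma$.*

*Proof.* Applying (F2) to $u=a\|x\|^2$, with $a>0$ small, gives $P\in\mathcal P_2$. Both $P$ and $\gamma_P$ are carried by the support of $\gamma$. Let a superscript $p$ denote the marginal on the first $p$ eigenfunctions of $\gamma$. The function $\log(d\gamma_P^p/d\gamma^p)$ is quadratic, so it has the same integral under $P^p$ and $\gamma_P^p$. Hence
$$\mathrm{KL}(P^p\|\gamma^p)=\mathrm{KL}(P^p\|\gamma_P^p)+\mathrm{KL}(\gamma_P^p\|\gamma^p).$$
Let $p\to\infty$ and use (F2) and (F1). □

The lemma applies to the following processes.

- The process $X_t=W_t+\int_0^tb_s\,ds$, with $W$ a Brownian motion, $b$ adapted and $\mathbb E\int_0^1b_s^2ds<\infty$. Its entropy relative to the Wiener measure is at most $\frac12\mathbb E\int_0^1b_s^2ds$ (see [21]).
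- A Gaussian noise with law $\gamma$ plus an independent signal with square-integrable Cameron-Martin norm, by convexity of the entropy.
- Any finite mixture of Gaussian laws equivalent to $\gamma$, for the same reason.

## 2. A principal component depth and its limit

### 2.1. Construction

Let $J\ge1$ be an integer and let $P\in\mathcal P_2$ have rank at least $J$. Define the *level*
$$\tau=\tau_J:=\min_{0\le k<J}\ \frac1{J-k}\sum_{j>k}\lambda_j>0. \tag{2.1}$$
It is nonincreasing in $J$, and $\tau_J\le \operatorname{tr}K/J$. Set $\mu_j:=\min(1,\lambda_j/\tau)$. Then
$$\sum_j\mu_j=\min_{k\ge0}\Big(k+\frac1\tau\sum_{j>k}\lambda_j\Big)=J. \tag{2.2}$$
The minimum is attained at some $k<J$, so the number $d=d_J$ of eigenvalues larger than $\tau$ is less than $J$. Thus $J$ acts as an effective dimension and $d$ is the number of retained components.

Let $x^d:=m+\sum_{j\le d}\langle x-m,e_j\rangle e_j$. Let $B:=(K\vee\tau)^{-1}$, where $K\vee\tau$ is obtained by raising to $\tau$ all smaller eigenvalues, including zero. We set
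$$q_J(x):=\langle x-m,B(x-m)\rangle=\sum_{j\le d}\frac{\langle x-m,e_j\rangle^2}{\lambda_j}+\frac{\|x-x^d\|^2}{\tau},\qquad \Gamma_J:=\sum_{j=1}^J\log(\lambda_j\vee\tau),$$
and
$$G_J(x,P):=\exp\big(-\tfrac12q_J(x)-\tfrac12\Gamma_J\big). \tag{2.3}$$

The function $G_J$ only uses two moments. To capture the shape of $P$, we shrink $X\sim P$ onto its principal subspace and take the $h$-depth [9] of the result:
$$\widetilde X:=m+\sum_{j\le d}\Big(1-\frac\tau{\lambda_j}\Big)^{1/2}\langle X-m,e_j\rangle e_j,$$
$$L_J(x,P):=\tau^{-J/2}\,\mathbb E\,e^{-\|x-\widetilde X\|^2/2\tau}=\tau^{-J/2}\,\mathbb E\big[e^{-\|x^d-\widetilde X\|^2/2\tau}\big]\;e^{-\|x-x^d\|^2/2\tau}. \tag{2.4}$$
Like the PCD of [1], $L_J$ is a function of the leading scores multiplied by a penalty on the residual. The ratio
$$g_J:=L_J(\cdot,P)/G_J(\cdot,P)$$
depends on the first $d$ scores only. It equals $1$ when $P$ is Gaussian.

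The function $L_J$ is not scale invariant, and it need not decrease along rays. The next definition restores both properties.

**Definition 2.1.** Let $P\in\mathcal P_2$ have rank at least $J^2$, and let $r:=\lceil\sqrt J\rceil$. For $x\ne m$, let
$$x^*:=m+\sqrt{J/q_J(x)}\,(x-m),$$
and let $w(x)$ be $\log g_r(x^*)$ truncated to $[-J/4,J/4]$. Put $w(m):=0$ and $c_J:=\Gamma_J-\Gamma_{J^2}/J$. The *principal component likelihood depth* is
$$D_J(x,P):=\exp\Big(-\frac{c_J}2-\frac{q_J(x)}2\Big(1-\frac{2w(x)}J\Big)\Big). \tag{2.5}$$

All the operators involved are functions of $K$. The depth therefore does not depend on the choice of the eigenfunctions, even for multiple eigenvalues. Also, $\Gamma_J/J$ is nonincreasing in $J$, so $c_J\ge0$ and $0<D_J\le1$.

### 2.2. Properties of the depth

**Proposition 2.2.** *On the laws in $\mathcal P_2$ of rank at least $J^2$, the following hold.*

1. *$D_J$ satisfies P-1, P-2C, P-3 and P-4. It is continuous in $x$, so it satisfies P-5.*
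2. *If $P_n\to P$ in quadratic Wasserstein distance, then $D_J(\cdot,P_n)\to D_J(\cdot,P)$ and $L_J(\cdot,P_n)\to L_J(\cdot,P)$ uniformly on $H$. In particular, this holds almost surely for empirical measures.*

*Proof.* (1) A map as in P-1 has the form $\phi(x)=aUx+b$, with $U$ a linear isometry. It multiplies the eigenvalues and the levels by $a^2$, preserves $q_J$, and sends $x^*$ to $\phi(x)^*$. It multiplies $L_r$ and $G_r$ by $a^{-r}$, so it preserves $w$. It adds $J\log a^2$ to both $\Gamma_J$ and $\Gamma_{J^2}/J$, so it preserves $c_J$. This proves P-1.

The function $w$ is constant on open rays from $m$, and it is continuous away from $m$. Moreover,
$$e^{-3q_J(x)/4}\le e^{c_J/2}D_J(x,P)\le e^{-q_J(x)/4},\qquad \frac{\|x-m\|^2}{\operatorname{tr}K}\le q_J(x)\le\frac{\|x-m\|^2}\tau. \tag{2.6}$$
So $D_J$ is continuous, has its unique maximum at $m$, decreases along rays and vanishes at infinity. The center of a symmetric law is $m$, which gives P-2C.

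(2) Take $X_n\sim P_n$ and $X\sim P$ with $\mathbb E\|X_n-X\|^2\to0$. The means converge, and the covariances converge in trace norm. Hence the levels and the constants $\Gamma$ converge. By continuity of the functional calculus, $B$ and the shrinkage operator converge in operator norm. Thus $\widetilde X_n\to\widetilde X$ in quadratic mean, and $L_J(\cdot,P_n)$ converges uniformly. The same holds for $L_r$.

On bounded sets, $G_r(\cdot,P_n)$ converges uniformly, and $L_r(\cdot,P)$ and $G_r(\cdot,P)$ are Lipschitz and bounded away from zero. On a shell $\{\varepsilon\le\|x-m\|\le1/\varepsilon\}$, the quantities $q_J(x)$ and $x^*$ converge uniformly. Therefore $D_J$ converges uniformly on the shell. Outside it, for small $\varepsilon$ and large $n$, (2.6) shows that the two depths are both close to $e^{-c_J/2}$ or both close to $0$. □

### 2.3. Convergence to the likelihood ratio

**Theorem 2.3.** *Let $P,Q\in\mathcal G$ and let $J\to\infty$.*

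1. *We have $L_J(\cdot,Q)/L_J(\cdot,P)\to dQ/dP$ in $P$-probability.*
2. *If $\gamma_P$ and $\gamma_Q$ are equivalent, then*
$$\frac{D_J(\cdot,Q)}{D_J(\cdot,P)}\longrightarrow\frac{dQ}{dP}\quad\text{in $P$-probability.}$$

*The condition in (2) holds if $P$ and $Q$ are not mutually singular. It also holds if they have finite entropy relative to the same Gaussian measure.*

The last two assertions follow from (F1) and Lemma 1.4. The rest is proved in Appendix A.

**Remark 2.4.** Two features of infinite dimension explain why the passage from $L_J$ to $D_J$ costs nothing in the limit. First, $q_J(X)/J\to1$, so the law concentrates near a surface that each ray crosses once. The values on that surface can be prescribed without breaking monotonicity. Second, equivalent Gaussian measures have almost the same small eigenvalues. The term $\Gamma_{J^2}$ reads a unit of length from those eigenvalues, and the two classes agree on it.

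Proposition 1.2 shows that the condition in (2) cannot be dropped, for any depth satisfying the axioms. Likewise, the star-shaped regions of $D_J$ cannot be replaced by convex ones.

**Proposition 2.5.** *No sequence of translation invariant positive depths with convex upper level sets satisfies the conclusion of Theorem 2.3(2) for all equivalent $P,Q\in\mathcal G$.*

*Proof.* Let $\gamma$ be Gaussian of infinite rank. Let $P$ be a mixture of two distant translates of $\gamma$ along $e_1$, so that $t=\langle x,e_1\rangle$ has a bimodal density $p$. Let $Q$ be the translate of $P$ by $be_1$, with $b>0$ small. Then $dQ/dP=p(t-b)/p(t)$. This ratio exceeds $1$ on an interval $I_1$, and it is less than $1$ on an interval $I_2$ to the right of $I_1$.

Suppose that the depth ratios converge. By Fubini's theorem, for large $J$ there are $y\perp e_1$, $t_1\in I_1$ and $t_2\in I_2$ such that the depth $u(t)$ of $y+te_1$ with respect to $P$ satisfies
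$$u(t_1-b)>u(t_1),\qquad u(t_2-b)<u(t_2).$$
Both $t_1$ and $t_2-b$ lie between $t_1-b$ and $t_2$. Quasi-concavity of $u$ first gives $u(t_1)\ge u(t_2)$. It then gives $u(t_2-b)\ge u(t_2)$, a contradiction. □

## 3. Supervised classification

### 3.1. The maximum depth classifier

Consider classes $P_1,\dots,P_k$ with known priors $\pi_i>0$. The risk of a rule $\psi$ is $R(\psi):=\sum_i\pi_iP_i(\psi\ne i)$, and $R^*$ denotes the Bayes risk. Let $P_{i,n}$ be the empirical measure of the first $n$ training curves of class $i$. If $P_i\in\mathcal G$, it has rank $n-1$ almost surely. The maximum depth classifier is
$$\psi_{J,n}(x):=\arg\max_i\ \pi_i\,D_J(x,P_{i,n}), \tag{3.1}$$
with ties broken by the smallest index. Among the integers $J$ with $J^2<n$, let $\hat J$ minimize the empirical risk on an independent validation sample of $n$ curves per class.

**Theorem 3.1.** *Let $P_1,\dots,P_k\in\mathcal G$.*

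1. *If the measures $\gamma_{P_i}$ are equivalent, then $R(\psi_{\hat J,n})\to R^*$ almost surely. This applies whenever the classes have finite entropy relative to the same Gaussian measure of infinite rank.*
2. *If $L_J$ replaces $D_J$ in (3.1), the conclusion holds without the equivalence condition.*

The rules based on $L_J$ and $G_J$ are also distance invariant. Indeed, a map as in P-1 multiplies the values of all classes by the same factor $a^{-J}$.

### 3.2. Gaussian classes

For Gaussian classes no validation is needed, and the estimation error does not depend on the spectrum. Take two classes $P,Q$ with equal priors and $n$ training curves each. Let $\psi^G_{J,n}$ be the rule (3.1) with $G_J$ in place of $D_J$. Define
$$\delta_J(P,Q):=\int\log\frac{G_J(x,P)}{G_J(x,Q)}\,P(dx).$$

**Theorem 3.2.** *Let $P$ and $Q$ be Gaussian measures of infinite rank.*

1. *If $J_n\to\infty$ and $J_n^2/n\to0$, then $\mathbb E R(\psi^G_{J_n,n})\to R^*$. In particular, the risk tends to zero if $P\perp Q$.*
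2. *If $P$ and $Q$ are equivalent, then for $1\le J<n$,*
$$\mathbb E R(\psi^G_{J,n})-R^*\le\sqrt{b_J}+C\frac J{\sqrt n}.$$
*Here $C$ is universal, and*
$$b_J:=\mathrm{KL}(P\|Q)-\delta_J(P,Q)+\mathrm{KL}(Q\|P)-\delta_J(Q,P)$$
*is nonnegative and tends to $0$.*

This bound is optimal in a minimax sense. Fix $a>1$, $s>0$ and $\kappa\ge2$, and write $P_V$ for the marginal of $P$ on a subspace $V$. Let $\Theta$ be the set of equivalent Gaussian pairs $(P,Q)$ such that the following conditions hold, also with $P$ and $Q$ exchanged:

- $\kappa^{-1}j^{-a}\le\lambda_j(K_Q)\le\kappa j^{-a}$ for all $j$, and $K_Q\le\kappa K_P$;
- $\mathrm{KL}(P\|Q)-\mathrm{KL}(P_V\|Q_V)\le\kappa p^{-2s}$ whenever $V$ is spanned by $p\ge1$ leading eigenfunctions of $Q$.

The two covariances need not commute.

**Theorem 3.3.** *Let $J=\lfloor n^{1/(2s+2)}\rfloor$. There are $c,C>0$, depending only on $a,s,\kappa$, such that for $n\ge2$,*
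$$c\,n^{-\frac s{2s+2}}\le\inf_{\psi}\sup_\Theta\big(\mathbb ER(\psi)-R^*\big)\le\sup_\Theta\big(\mathbb ER(\psi^G_{J,n})-R^*\big)\le C\,n^{-\frac s{2s+2}}.$$
*The infimum is over all rules based on the training samples. The upper bound also holds when $J$ is chosen by validation.*

Theorem 3.1 is proved in Appendix A, and Theorems 3.2 and 3.3 in Appendix B.

## 4. Conclusion and perspectives

For non-singular pairs in $\mathcal G$, a scale invariant center-outward ordering can carry all the information needed for classification. This is impossible in finite dimension. The construction keeps the two components of the PCD of [1], namely the leading scores and the residual, and weights the residual by the level (2.1).

Some questions remain open. Since $D_J$ uses the covariance operator, it is not robust and does not satisfy P-6 for weak convergence. We do not know whether a robust version covers every law dominated by a Gaussian measure. Our rates concern Gaussian classes only, and we have not studied the numerical behavior of the method.

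## Appendix A. Proof of main theorems 2.3 and 3.1

We first treat Gaussian measures. Fix $J$. Call an operator *admissible* if it is positive, invertible and of the form $A=\beta I-W$, with $W\ge0$ of finite rank. For such an $A$ and $y\in H$, set
$$\ell(A):=J\log\beta+\log\det(A/\beta),\qquad \varphi_{y,A}(x):=\exp\big(-\tfrac12\langle x-y,A(x-y)\rangle+\tfrac12\ell(A)\big).$$
The operator $B$ is admissible, with $\beta=1/\tau$ and $\ell(B)=-\Gamma_J$. Thus
$$G_J(\cdot,P)=\varphi_{m,B},\qquad L_J(\cdot,P)=\mathbb E\,\varphi_{\widetilde X,I/\tau}.$$

**Lemma A.1.** *Let $\gamma=N(m,K)$ have rank at least $J$. For every $y\in H$ and every admissible $A$,*
$$\int\frac{\varphi_{y,A}(x)}{G_J(x,\gamma)}\,\gamma(dx)\le1. \tag{A.1}$$

*Proof.* We may assume $m=0$. Let $X_N:=\sum_{j\le N}\sqrt{\lambda_j}z_je_j$, with independent standard Gaussian $z_j$, and let $N$ increase to the rank. Then $q_J(X_N)=\sum_{j\le N}\mu_jz_j^2$. The function
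$$z\longmapsto\sum_{j\le N}(1-\mu_j)z_j^2+\langle X_N-y,A(X_N-y)\rangle$$
is a nonnegative quadratic polynomial. Its quadratic part has matrix
$$M_N:=\operatorname{diag}(1-\mu_j)+\big(\sqrt{\lambda_i\lambda_j}\,\langle Ae_i,e_j\rangle\big)_{i,j\le N}.$$
Gaussian integration therefore gives
$$\mathbb E\frac{\varphi_{y,A}(X_N)}{G_J(X_N,\gamma)}\le e^{(\ell(A)+\Gamma_J)/2}(\det M_N)^{-1/2}. \tag{A.2}$$

For $E\subset\{1,\dots,N\}$, let $A_E:=(\langle Ae_i,e_j\rangle)_{i,j\in E}$. Expand $\det M_N$ in principal minors and use $\lambda_j=\mu_j(\lambda_j\vee\tau)$:
$$\det M_N=\sum_E\ \prod_{j\notin E}(1-\mu_j)\prod_{j\in E}\mu_j\cdot\Big(\det A_E\prod_{j\in E}(\lambda_j\vee\tau)\Big).$$
This is an expectation over a random set $E$ that contains each $j$ independently with probability $\mu_j$. The ordered eigenvalues of a compression of $W$ are at most those of $W$. Hence $\det A_E\ge\beta^{|E|}\det(A/\beta)$. By Jensen's inequality,
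$$\log\det M_N\ge\sum_{j\le N}\mu_j\log(\lambda_j\vee\tau)+\Big(\sum_{j\le N}\mu_j\Big)\log\beta+\log\det(A/\beta).$$
By (2.2), the right-hand side tends to $\Gamma_J+\ell(A)$. We conclude by (A.2) and Fatou's lemma. □

Jensen's inequality and (A.1) give
$$\int\log\varphi_{y,A}\,d\gamma\le\int\log G_J(\cdot,\gamma)\,d\gamma. \tag{A.3}$$
For $y=m$, this reads
$$\operatorname{tr}(AK)-\ell(A)\ \ge\ \operatorname{tr}(BK)-\ell(B)=J+\Gamma_J(K). \tag{A.4}$$

**Lemma A.2.** *Let $\gamma$ and $\gamma'$ be Gaussian measures of infinite rank.*

1. *We have $0\le\delta_J(\gamma,\gamma')\le\mathrm{KL}(\gamma\|\gamma')$.*
2. *Let $V$ be spanned by finitely many eigenfunctions of $K'$. If the covariances of $\gamma_V$ and $\gamma'_V$ are both at least $\tau_J(K')I$, then $\delta_J(\gamma,\gamma')\ge\mathrm{KL}(\gamma_V\|\gamma'_V)$.*
3. *Let $\gamma'_n=N(m_n',K_n')$ be carried by the support of $\gamma'$ and have rank at least $J_n\to\infty$. If $m'_n\to m'$ and $K_n'\to K'$ in trace norm, then $\liminf\delta_{J_n}(\gamma,\gamma_n')\ge\mathrm{KL}(\gamma\|\gamma')$.*

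*In particular, $\delta_J(\gamma,\gamma')\to\mathrm{KL}(\gamma\|\gamma')\in[0,\infty]$.*

*Proof.* (1) The lower bound is (A.3). For the upper bound, apply (F2) to $u=\log(G_J(\cdot,\gamma)/G_J(\cdot,\gamma'))$ and use (A.1) under $\gamma'$.

(2) Put $\tau':=\tau_J(K')$ and $B':=(K'\vee\tau')^{-1}$. Let $V$ be spanned by any finitely many eigenfunctions of $K'$, and let $\nu=N(v,\Sigma)$ be a law on $V$ with $\Sigma\ge\tau'I$. The operator $A:=\Sigma^{-1}\oplus B'|_{V^\perp}$ is admissible with $\beta=1/\tau'$. Let $y$ have component $v$ on $V$ and the same component as $m'$ on $V^\perp$. Then $\varphi_{y,A}/G_J(\cdot,\gamma')$ is a ratio of two Gaussian densities on $V$, and (A.3) gives
$$\delta_J(\gamma,\gamma')\ge\int\log\frac{d\nu}{dN(m'_V,K'_V\vee\tau')}\,d\gamma_V. \tag{A.5}$$
Taking $\nu=\gamma_V$ proves (2). Note that (A.5) only requires $\gamma'$ to have rank at least $J$.

(3) The levels $\tau_n':=\tau_{J_n}(K_n')$ tend to $0$. Fix $p$ with $\lambda'_p>\lambda'_{p+1}$. The span $V_n$ of the first $p$ eigenfunctions of $K'_n$ converges to the corresponding space $V$ for $K'$. Apply (A.5) to $\gamma'_n$ and $V_n$, with $\nu=\gamma_{V_n}*N(0,\theta I)$. Let $n\to\infty$ and then $\theta\downarrow0$. This gives
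$$\liminf\delta_{J_n}(\gamma,\gamma'_n)\ge\mathrm{KL}(\gamma_V\|\gamma'_V),$$
including the value $+\infty$ when $\gamma_V$ is degenerate.

If $\gamma$ is carried by the support of $\gamma'$, let $p\to\infty$ and use (F2). Otherwise, there is a unit vector $e\in\ker K'$ with $\sigma^2:=\int\langle x-m',e\rangle^2d\gamma>0$. Then $K_n'e=0$ and $\langle m_n',e\rangle=\langle m',e\rangle$. Applying (A.5) with $V=\mathbb Re$ and $\nu=N(\langle m',e\rangle,1)$ gives
$$2\delta_{J_n}(\gamma,\gamma'_n)\ge\sigma^2/\tau_n'+\log\tau_n'-\sigma^2\to\infty.\qquad\square$$

**Lemma A.3.** *For Gaussian measures $\gamma,\gamma'$ of infinite rank, $G_J(\cdot,\gamma')/G_J(\cdot,\gamma)\to d\gamma'/d\gamma$ in $\gamma$-probability.*

*Proof.* Suppose first that the measures are equivalent, and let
$$U_J:=\frac{d\gamma'}{d\gamma}\,\frac{G_J(\cdot,\gamma)}{G_J(\cdot,\gamma')}.$$
By (A.1) under $\gamma'$, we have $\int U_J\,d\gamma\le1$. Hence
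$$0\le\int(U_J-1-\log U_J)\,d\gamma\le\mathrm{KL}(\gamma\|\gamma')-\delta_J(\gamma,\gamma')\to0,$$
and $U_J\to1$ in probability.

For the singular case, let $\gamma''$ be any Gaussian measure of rank at least $J$. The quadratic polynomial $T:=\log(G_J(\cdot,\gamma)/G_J(\cdot,\gamma''))$ has mean $\delta_J(\gamma,\gamma'')$ under $\gamma$. By (A.1), $\gamma(T<-t)\le e^{-t}$. With (F3), we obtain for all $t>0$
$$\gamma(T\le t)\le e^{-t}+C\big(t/\delta_J(\gamma,\gamma'')\big)^{1/2}. \tag{A.6}$$
If $\gamma''=\gamma'\perp\gamma$, then $\delta_J\to\infty$ by Lemma A.2. So $T\to\infty$ in probability. □

The next lemma shows that the normalization of the scale is harmless.

**Lemma A.4.** *If $N(m,K)$ and $N(m',K')$ are equivalent and of infinite rank, then $\Gamma_N(K')-\Gamma_N(K)=o(\sqrt N)$.*

*Proof.* By (F1), the numbers $s_j:=\langle K'e_j,e_j\rangle/\lambda_j-1$ are square summable. Apply (A.4) with $J=N$ to $K'$, taking $A=(K\vee\tau_N(K))^{-1}$. Since $\sum\mu_j^2\le N$, for every $p$ we get
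$$\Gamma_N(K')-\Gamma_N(K)\le\operatorname{tr}\big(A(K'-K)\big)=\sum_j\mu_js_j\le\sum_{j\le p}|s_j|+\sqrt N\Big(\sum_{j>p}s_j^2\Big)^{1/2}.$$
Divide by $\sqrt N$, let $N\to\infty$, and then let $p\to\infty$. Exchanging $K$ and $K'$ gives the other bound. □

We now turn to the non-Gaussian factor.

**Lemma A.5.** *Let $P\in\mathcal G$ and $f:=dP/d\gamma_P$. As $J\to\infty$:*

1. *$g_J\to f$ in $L^1(\gamma_P)$;*
2. *$\exp(q_Jw/J)\to f$ in $\gamma_P$-probability.*

*Proof.* Use the standardized scores $z_j:=\langle x-m,e_j\rangle/\sqrt{\lambda_j}$. Under $\gamma_P$ they are independent standard Gaussian variables.

(1) Put $\rho_j:=(1-\tau/\lambda_j)_+^{1/2}$. Let $T_J$ be the Markov operator of the transition
$$z_j\mapsto\rho_jz_j+(1-\rho_j^2)^{1/2}\xi_j,$$
where the $\xi_j$ are independent standard Gaussian variables. By (2.3) and (2.4), $g_J$ is the density with respect to $\gamma_P$ of the image of $P$ under this transition. The transition is reversible for $\gamma_P$, so $g_J=T_Jf$.

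The operator $T_J$ is a contraction of $L^1(\gamma_P)$. Since $\rho_j\to1$ for each $j$, we have $T_Jf_0\to f_0$ for every bounded Lipschitz function $f_0$ of finitely many scores. Such functions are dense, which proves (1).

(2) Under $\gamma_P$, $q_J=\sum\mu_jz_j^2$ has mean $J$ and variance at most $2J$. Thus $q_J/J\to1$ in probability. It is therefore enough to prove that $g_r(x^*)\to f(x)$ in probability.

Let $d:=d_r$ and $z:=(z_1,\dots,z_d)$, so that $d\to\infty$ and $d/J\to0$. Since $\tau_r\ge\tau_J$, we can write $q_J=|z|^2+Y$. Here $Y$ is independent of $z$, with mean $J-d$ and variance at most $2J$. The first $d$ scores of $x^*$ form the vector
$$z^*=z\sqrt{J/(|z|^2+Y)}.$$
We show that $z^*$ is close to a standard Gaussian vector in total variation, as in the spherical case [13].

Given $Y$, the inverse of $z\mapsto z^*$ is $v\mapsto\alpha v$, where $\alpha^2=Y/(J-|v|^2)$. Its Jacobian is $\alpha^dJ/(J-|v|^2)$. On $\{|v|^2<J\}$, the conditional density of $z^*$ with respect to $N(0,I_d)$ thus has logarithm
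$$-\tfrac12(\alpha^2-1)|v|^2+\tfrac d2\log\alpha^2+\log\frac J{J-|v|^2}.$$
Let $v\sim N(0,I_d)$ be independent of $Y$. Then $\alpha^2-1=O_{\mathbb P}(J^{-1/2})$, and the display equals
$$-\tfrac12(\alpha^2-1)(|v|^2-d)+O_{\mathbb P}(d/J).$$
This tends to $0$ in probability. By Scheffé's argument, the total variation distance between the laws of $z^*$ and $z$ tends to $0$.

Choose $f_0$ as in (1), with $\|f-f_0\|_1\le\varepsilon^2$. For large $J$, both $g_r$ and $f_0$ depend only on the first $d$ scores. By (1) and the total variation bound,
$$\gamma_P\big(|g_r(x^*)-f_0(x^*)|>\varepsilon\big)\le\varepsilon+o(1).$$
Moreover, $f_0(x^*)-f_0(x)\to0$ in probability, and $\gamma_P(|f_0-f|>\varepsilon)\le\varepsilon$. Since $\varepsilon$ is arbitrary, (2) follows. □

*Proof of Theorem 2.3.* Write $f_P:=dP/d\gamma_P$ and $f_Q:=dQ/d\gamma_Q$. Note that $G_J(\cdot,P)=G_J(\cdot,\gamma_P)$.

Suppose first that $\gamma_P$ and $\gamma_Q$ are equivalent. Then $P$-almost surely, $f_P>0$ and
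$$\frac{dQ}{dP}=\frac{f_Q}{f_P}\,\frac{d\gamma_Q}{d\gamma_P}.$$
Convergence in probability under either Gaussian measure implies convergence in $P$-probability. Since $L_J=g_JG_J$, part (1) follows in this case from Lemmas A.3 and A.5(1). For part (2), rewrite (2.5) as
$$D_J=G_J\cdot\exp\big(\Gamma_{J^2}/2J\big)\cdot\exp(q_Jw/J).$$
Take the ratio of each factor for $Q$ and for $P$. By Lemmas A.3, A.4 and A.5(2), the three ratios tend to $d\gamma_Q/d\gamma_P$, $1$ and $f_Q/f_P$ respectively.

It remains to prove (1) when $\gamma_P\perp\gamma_Q$. In that case $dQ/dP=0$. Given $\varepsilon>0$, choose $t$ with $Q(f_Q>t)\le\varepsilon$, and split the expectation in (2.4) according to this event. Since $L_J(\cdot,\gamma_Q)=G_J(\cdot,Q)$, we get
$$L_J(\cdot,Q)\le t\,G_J(\cdot,Q)+h_J,$$
where $h_J$ is a mixture of functions $\varphi_{y,A}$ with total mass at most $\varepsilon$. By (A.1), $\int h_J/G_J(\cdot,P)\,d\gamma_P\le\varepsilon$. With Lemma A.3, this shows that $L_J(\cdot,Q)/G_J(\cdot,P)\to0$ in $\gamma_P$-probability. Finally, $L_J(\cdot,P)/G_J(\cdot,P)\to f_P>0$ in $P$-probability. □

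*Proof of Theorem 3.1.* Let $\bar P:=\sum\pi_iP_i$ and $\eta_i:=\pi_i\,dP_i/d\bar P$. Let $E_J$ be the set of $x$ such that, for some $i$ and $i'$,
$$\eta_i(x)>\eta_{i'}(x)\quad\text{and}\quad\pi_iD_J(x,P_i)\le\pi_{i'}D_J(x,P_{i'}).$$
On $\{\eta_i>0\}$ we have $\bar P\ll P_i$. Hence Theorem 2.3 gives $\bar P(E_J)\to0$.

Fix $J$. By Proposition 2.2, almost surely, for every $x\notin E_J$ the decision $\psi_{J,n}(x)$ maximizes $\eta_i(x)$ for large $n$. By dominated convergence,
$$\limsup_nR(\psi_{J,n})\le R^*+\bar P(E_J)\quad\text{almost surely.}$$
There are at most $\sqrt n$ candidate rules. By Hoeffding's inequality and the Borel-Cantelli lemma, the largest difference between their validation risks and their true risks tends to $0$ almost surely. Thus $\limsup_nR(\psi_{\hat J,n})\le R^*+\bar P(E_J)$ for every $J$, which proves (1). The same argument with Theorem 2.3(1) proves (2). □

## Appendix B. Proof of Theorems 3.2 and 3.3

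**Lemma B.1.** *Let $\gamma=N(m,K)$ have infinite rank. Let $\hat\gamma=N(\hat m,\hat K)$ have the empirical mean and covariance of $n$ observations from $\gamma$. For $1\le J<n$,*
$$\mathbb E\min\big(1,\delta_J(\gamma,\hat\gamma)\big)\le CJ^2/n,$$
*with $C$ universal.*

*Proof.* Let $\Delta:=\hat K-K$ and write $\langle\Delta e_i,e_j\rangle=\sqrt{\lambda_i\lambda_j}Z_{ij}$. The Wishart moments give $\mathbb EZ_{ij}^2\le2/n$. By (2.2), the quantity $\zeta:=\|B^{1/2}\Delta B^{1/2}\|_{HS}$ satisfies $\mathbb E\zeta^2\le2J^2/n$.

*Step 1: the level.* We use a block decomposition, as in [7]. Let the indices $h$ and $t$ refer to the coordinates $j\le J$ and $j>J$, and put $T:=\sum_{j>J}\lambda_j$. Let $\Pi$ be an orthogonal projector whose kernel has dimension less than $J$. Then $\operatorname{tr}(\Pi K)\ge T$, and
$$|\operatorname{tr}(\Pi\Delta_{hh})|\le\|Z_{hh}\|_{op}\operatorname{tr}(\Pi K),$$
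$$|\operatorname{tr}(\Pi\Delta_{ht})|\le\sqrt{\operatorname{tr}(\Pi K)}\ \|Z_{ht}K_t^{1/2}\|_{HS},$$
$$|\operatorname{tr}(\Pi\Delta_{tt})|\le|\operatorname{tr}\Delta_{tt}|+\sqrt J\,\|\Delta_{tt}\|_{HS}.$$
Hence $|\operatorname{tr}(\Pi\Delta)|\le\varepsilon\operatorname{tr}(\Pi K)$ for all such $\Pi$, where
$$\varepsilon:=\|Z_{hh}\|_{op}+\frac{2\|Z_{ht}K_t^{1/2}\|_{HS}}{\sqrt T}+\frac{|\operatorname{tr}\Delta_{tt}|+\sqrt J\|\Delta_{tt}\|_{HS}}T.$$
The standard bound $\mathbb E\|Z_{hh}\|_{op}^2\le CJ/n$ for $J\le n$ (see [28]) and the bound on the entries give $\mathbb E\varepsilon^2\le CJ/n$. By (2.1) and Ky Fan's principle,
$$\tau=\min_\Pi\frac{\operatorname{tr}(\Pi K)}{J-\dim\ker\Pi}.$$
The empirical level $\hat\tau$ therefore satisfies $|\hat\tau/\tau-1|\le\varepsilon$.

*Step 2: comparison of the operators.* We work on the event $\{\zeta\le1/4,\ \varepsilon\le1/2\}$. Its complement has probability at most $CJ^2/n$. On this event,
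$$\hat K\vee\hat\tau\ge\tfrac12(\hat K+\hat\tau I)\ge\tfrac12\big(K+\tfrac\tau2I-\tfrac14B^{-1}\big)\ge\tfrac18B^{-1}.$$
So $\hat B:=(\hat K\vee\hat\tau)^{-1}\le8B$. Also $B^\circ:=(K\vee\hat\tau)^{-1}\le2B$. With $F(A):=\operatorname{tr}(AK)-\ell(A)$, we have
$$2\delta_J(\gamma,\hat\gamma)=\langle\hat m-m,\hat B(\hat m-m)\rangle+\big[F(\hat B)-F(B^\circ)\big]+\big[F(B^\circ)-F(B)\big].$$

*Step 3: the three terms.* The first term is at most $8\langle\hat m-m,B(\hat m-m)\rangle$, whose expectation is $8J/n$.

By (A.4) applied to $\hat K$, the second term is at most $\operatorname{tr}((B^\circ-\hat B)\Delta)$. We compute this trace in complete eigenbases $(e_i)$ of $K$ and $(\hat e_j)$ of $\hat K$, following the method of [4]. We have
$$\langle\Delta e_i,\hat e_j\rangle=(\hat\lambda_j-\lambda_i)\langle e_i,\hat e_j\rangle,\qquad\langle(B^\circ-\hat B)e_i,\hat e_j\rangle=\Big(\frac1{\lambda_i\vee\hat\tau}-\frac1{\hat\lambda_j\vee\hat\tau}\Big)\langle e_i,\hat e_j\rangle.$$
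Since $u\mapsto u\vee\hat\tau$ is 1-Lipschitz,
$$\operatorname{tr}\big((B^\circ-\hat B)\Delta\big)\le\sum_{i,j}\frac{\langle\Delta e_i,\hat e_j\rangle^2}{(\lambda_i\vee\hat\tau)(\hat\lambda_j\vee\hat\tau)}=\operatorname{tr}(B^\circ\Delta\hat B\Delta)\le16\zeta^2.$$

For the third term, let $\Phi(u):=F((K\vee u)^{-1})$. Direct differentiation gives
$$u\Phi'(u)=J-\sum_j\min(1,\lambda_j/u).$$
By (2.2), $|u\Phi'(u)|\le J|\tau/u-1|$. Hence $\Phi(\hat\tau)-\Phi(\tau)\le4J\varepsilon^2$. Taking expectations completes the proof. □

*Proof of Theorem 3.2.* We start with an elementary bound. For $u>0$, $(1-u)_+^2\le2(u-1-\log u)$. So every positive random variable $U$ with $\mathbb EU\le1$ satisfies
$$\mathbb E(1-U)_+\le\min\big(1,\sqrt{-2\,\mathbb E\log U}\big). \tag{B.1}$$
Let $\hat P$ and $\hat Q$ be the fitted Gaussian laws. Conditionally on the training data, set
$$U:=\frac{G_J(\cdot,\hat P)}{G_J(\cdot,P)},\qquad U':=\frac{G_J(\cdot,\hat Q)}{G_J(\cdot,P)}.$$
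By (A.1), both have $P$-integral at most $1$.

(2) Let $\Lambda:=dQ/dP$. The contribution of $\{\Lambda<1\}$ to the excess risk is at most
$$\tfrac12\int(1-\Lambda)_+\mathbf 1_{\{U'\ge U\}}\,dP\le\tfrac12\int(1-U)_+\,dP+\tfrac12\int(U'-\Lambda)_+\,dP.$$
Since $\int U'dP\le\int\Lambda\,dP$, the last integral is at most
$$\int(\Lambda-U')_+\,dP=\int(1-U'/\Lambda)_+\,dQ.$$
We also have $\int(U'/\Lambda)\,dQ\le1$, and
$$-\int\log U\,dP=\delta_J(P,\hat P),\qquad-\int\log\frac{U'}\Lambda\,dQ=\mathrm{KL}(Q\|P)-\delta_J(Q,P)+\delta_J(Q,\hat Q).$$
Apply (B.1) to both integrals, and add the symmetric contribution of $\{\Lambda>1\}$. This gives
$$R(\psi^G_{J,n})-R^*\le\sqrt{b_J}+\min\Big(1,\sqrt{2\delta_J(P,\hat P)}\Big)+\min\Big(1,\sqrt{2\delta_J(Q,\hat Q)}\Big).$$
Lemma B.1 yields the stated bound. The properties of $b_J$ come from Lemma A.2.

(1) The equivalent case follows from (2). Suppose that $P\perp Q$, and draw the new curve from $P$. By (B.1) and Lemma B.1, $U\ge1/2$ with probability tending to $1$. By Lemma A.2(3), $\delta_{J_n}(P,\hat Q)\to\infty$ almost surely. Then (A.6) shows that $U'\to0$ in probability. The error under $P$ therefore tends to $0$, and the error under $Q$ does so by symmetry. □

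*Proof of Theorem 3.3.* *Upper bound.* Taking $k=\lfloor J/2\rfloor$ in (2.1) gives $\tau_J(K_Q)\le CJ^{-a}$. For a small constant $c$ and large $J$, the integer $p:=\lfloor cJ\rfloor$ therefore satisfies $\lambda_p(K_Q)\ge\kappa\tau_J(K_Q)$. Since $K_Q\le\kappa K_P$, Lemma A.2(2) applies to the span of the first $p$ eigenfunctions of $Q$. The same holds with $P$ and $Q$ exchanged. Thus $b_J\le CJ^{-2s}$, and Theorem 3.2(2) gives the rate. Bounded values of $n$ are absorbed in the constant. By Hoeffding's inequality, validation adds at most $C\sqrt{\log n/n}$, which is of smaller order.

*Lower bound.* Let $Q=N(0,K)$ with $\lambda_j=j^{-a}$. Put $p:=\lceil n^{1/(2s+2)}\rceil$ and $\varepsilon:=c_0p^{-1-s}$, with $c_0$ small. Let $S$ be a symmetric $p\times p$ matrix with zero diagonal and off-diagonal entries $\pm\varepsilon$. Define
$$P_S:=N\big(0,K^{1/2}(I+S)K^{1/2}\big).$$

We check that $(P_S,Q)\in\Theta$. Since $\|S\|_{HS}\le p\varepsilon\le c_0$, the conditions on the covariances hold. Both relative entropies are at most $Cc_0^2p^{-2s}$. For either law, any $2p$ or more leading eigenfunctions span a space containing $e_1,\dots,e_p$, and on such a space the entropy deficit is zero. The second condition follows for small $c_0$.

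In the standardized scores of $Q$, let $\Lambda_S:=dP_S/dQ$ and $h_S:=\sum_{i<j}S_{ij}z_iz_j$. Set
$$\sigma:=\|h_S\|_{L^2(Q)}=\varepsilon\sqrt{p(p-1)/2}.$$
The function $1+h_S$ is the orthogonal projection of $\Lambda_S$ on the span of $1$ and the $z_iz_j$, $i<j$. Moreover,
$$\|\Lambda_S\|_2^2=\det(I-S^2)^{-1/2}=1+\sigma^2+O(\sigma^4).$$
Hence $\|\Lambda_S-1-h_S\|_2\le C\sigma^2$. Gaussian hypercontractivity [5] gives $\|h_S\|_4\le3\sigma$, so $\|h_S\|_1\ge\sigma/9$ by Hölder's inequality. It follows that
$$1-2R^*=\tfrac12\|\Lambda_S-1\|_1\ge\sigma/18-C\sigma^2. \tag{B.2}$$

Now choose the signs of $S$ uniformly at random, and let $\bar S$ be the conditional expectation of $S$ given the training data. Flipping one sign changes the law of the data by a relative entropy of at most $Cn\varepsilon^2\le Cc_0^2$. By Pinsker's inequality, $\mathbb E|\bar S_{ij}|\le Cc_0\varepsilon$, and so $\mathbb E\bar S_{ij}^2\le Cc_0\varepsilon^2$. If a rule $\psi$ selects the class $P_S$ on the set $E$, then
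$$\mathbb E\big[1-2R(\psi)\big]=\mathbb E\int_E(\Lambda_S-1)\,dQ\le\mathbb E\|h_{\bar S}\|_2+C\sigma^2\le C\sqrt{c_0}\,\sigma+C\sigma^2.$$
Compare this with (B.2) and recall that $\sigma\le c_0$. For $c_0$ small enough, the average excess risk is at least $\sigma/72$. Since $\sigma$ is of order $n^{-s/(2s+2)}$, the lower bound follows. □
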